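# Approximating Critical Nodes in Sparse Graphs: Bounds That Match up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The CRITICAL NODE PROBLEM asks for at most $k$ nodes of an $n$-node graph whose deletion leaves the fewest connected pairs. Assuming $\mathrm P\ne\mathrm{NP}$, we show that the best guarantee available in polynomial time is $\Theta(k(\mathrm{OPT}+k))$ pairs. The lower bound already holds at maximum degree three. On such graphs, for every $\varepsilon>0$, it is NP-hard to tell whether $k$ deletions can leave only components of bounded size, or must leave a fraction $1/36-\varepsilon$ of all pairs connected. On general graphs it is also NP-hard to tell an optimum of zero from an optimum of order $n^2$. The matching upper bound is a deterministic algorithm which, on any graph, deletes at most $k$ nodes and leaves at most $63k\max\{\mathrm{OPT},k\}$ pairs.

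## 1. INTRODUCTION

In the CRITICAL NODE PROBLEM (CNP), we may remove $k$ nodes from a graph, and we pay for every pair of surviving nodes that is still joined by a path. The problem models vaccination with a limited supply, the disruption of communication networks, and the vulnerability of transport systems. In these settings the budget $k$ is often a hard limit and the graph is sparse.

Arulselvan, Commander, Elefteriadou and Pardalos [3] proved the problem NP-complete. They also proposed a heuristic that first deletes too many nodes and then restores some of them greedily. It found the optimum on every sparse instance they tested. We ask how much of this performance any efficient method can guarantee.

Deciding whether the optimum is zero is the VERTEX COVER problem, so no purely multiplicative guarantee is possible unless $\mathrm P=\mathrm{NP}$; see Addis et al. [1]. That argument only separates zero pairs from one pair. Shen et al. [22] proved hardness within a factor $\Omega((n-k)/n^\varepsilon)$ on general graphs, and Braunstein et al. [7] proved exact hardness for bounding the largest component. On cubic graphs, Bonnet [6] recently derived arbitrarily large constant gaps for treewidth and bisection. None of these results separates components of bounded size from components of linear size.

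On the algorithmic side, Dinh et al. [10], Ventresca and Aleman [23] and Lee [17] treat the CNP and its relatives by allowing extra deletions. Within the budget, there are exact algorithms and approximation schemes for bounded treewidth [1, 16]. The work closest to our algorithm is the balanced crown decomposition of Casel et al. [9]. They do not consider the CNP, but a direct application of their theorem leaves $O(k^2(\mathrm{OPT}+1))$ pairs.

We give an algorithm that leaves $O(k\cdot\mathrm{OPT}+k^2)$ pairs, and we show that neither term can be improved beyond a constant factor unless $\mathrm P=\mathrm{NP}$. The first term is needed on graphs of maximum degree three, even if an additive error of $(1/36-\varepsilon)\binom n2$ is allowed. The second is needed on general graphs, whatever multiplies $\mathrm{OPT}$. Under the Unique Games Conjecture, the second term remains necessary with $(2-\varepsilon)k$ deletions.

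Section 2 defines the problem and proves the lower bounds. Section 3 presents the algorithm, and Section 4 compares it with the heuristic of [3]. Section 5 concludes.

## 2. PROBLEM DEFINITION

For $A\subseteq V$, let $f(A)=\sum_h\binom{\sigma_h}{2}$, where the $\sigma_h$ are the sizes of the components of $G-A$.

**CRITICAL NODE PROBLEM (CNP)**

INPUT: An undirected graph $G=(V,E)$ with $n$ nodes, and an integer $1\le k\le n$.

OUTPUT: A set $A\subseteq V$ with $|A|\le k$ that minimizes $f(A)$.

The minimum is denoted by $\mathrm{OPT}$.

Both of our reductions use expanders. Let $X$ be a $D$-regular multigraph, with loops allowed. For a real function $g$ on its nodes, let $Xg(u)$ be the average of $g$ over the $D$ neighbors of $u$. We call $X$ an *$\eta$-expander* if every $g$ satisfies
$$\mathbb E_u\,\big(Xg(u)-\mathbb E g\big)^2\le\eta^2\,\mathbb E\, g^2. \tag{1}$$
For each $\eta>0$ there is a $D$ such that $D$-regular $\eta$-expanders of every size can be built in polynomial time. It suffices to take a power of a standard family, such as the one in [11].

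### 2.1. Computational Complexity at Degree Three

Consider the following gap version of the problem.

**GAP-CNP$(\kappa,\gamma)$**

INPUT: A graph $G$ and an integer $k$.

YES: Some deletion of at most $k$ nodes leaves only components of size at most $\kappa n/k$.

NO: $\mathrm{OPT}\ge\gamma\binom n2$.

The reduction in [3] gives weight to a node by attaching a private clique to it. We use subcubic substitutes for cliques, and we share them among many copies of a formula. The sharing follows an expander, so that many local conflicts force a large component. Replacing an object by one of its expander neighbors is a familiar device; see Moshkovitz [19]. The same device gives the following standard form of Håstad's theorem, whose proof we include for completeness.

**Lemma 1.** *For every $\varepsilon>0$ there is an integer $b$ with the following property. For CNF formulas with three distinct variables per clause and exactly $b$ occurrences of each variable, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than a fraction $7/8+\varepsilon$ of the clauses.*

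*Proof.* Håstad [12] proved this without the condition on occurrences. Start from his theorem with $\varepsilon/2$. Create a new variable for each occurrence, and place a $D$-regular $(\varepsilon/6)$-expander on the occurrences of each old variable. Replace every clause by the $D^3$ clauses obtained by substituting a neighbor for each of its three occurrences, keeping the signs. Every new variable occurs $b=D^3$ times, and satisfiability is preserved.

Now take a $0/1$ assignment $g$ of the new variables. Among the $D^3$ replacements of a clause, the satisfied fraction is the probability that the old clause holds when its occurrences $o$ are independently true with probabilities $Xg(o)$. Replace each $Xg(o)$ by the mean of $g$ over all occurrences of the same old variable. This changes the probability by at most the sum of the three deviations. By (1) and the Cauchy–Schwarz inequality, the average change over all clauses is at most $\varepsilon/2$. The new probabilities describe a single random assignment of the old formula, which in the negative case satisfies a fraction at most $7/8+\varepsilon/2$. ∎

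Fix $0<\varepsilon<1/300$ and a formula as in Lemma 1, with $N$ variables and $M=bN/3$ clauses. We construct a graph in three steps.

*Copies.* Call two literals *rivals* if they are complementary or share a clause. Each literal has at most $2b+1$ rivals, so there is a greedy coloring $\chi$ with $K=2b+2$ colors in which rivals differ. Place a $D$-regular $\varepsilon$-expander $X$ on the $2N$ literals. A *copy* is a vector $s\in\{1,\dots,D\}^K$, so there are $S=D^K$ copies. Let $\pi_s(\ell)$ be neighbor number $s_{\chi(\ell)}$ of the literal $\ell$ in $X$. We need two properties.

- If $\ell,\ell'$ are rivals and $s$ is uniform, then $\pi_s(\ell)$ and $\pi_s(\ell')$ are independent random neighbors of $\ell$ and $\ell'$.
- Each literal equals $\pi_s(\ell)$ for exactly $S$ pairs $(s,\ell)$.

*Blocks.* For $t\ge d$, the block $\Gamma(d,t)$ has nodes $(i,j)$ with $1\le i\le d$ and $1\le j\le t$. The nodes $(i,1),\dots,(i,t)$ form a path, called *rail* $i$. For distinct $i,j\le d$ we also join $(i,j)$ to $(j,i)$. Thus every two rails are adjacent and all degrees are at most three. The node $(i,i)$ has degree at most two and is called the *port* of rail $i$.

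Set $d=\lceil bS(b^2+12)/\varepsilon\rceil$, and let $t\ge d$ be arbitrary for now. In every copy, take a block $\Gamma(b,b)$ for each variable and a block $\Gamma(3,3)$ for each clause. For each literal, take one block $\Gamma(d,t)$, called an *anchor*. The $2N$ anchors are common to all copies.

*Connectors.* For each copy $s$, each clause, and each literal $\ell$ of that clause, add a node called a *connector*. Join it to three ports:

- one in the block of the clause in copy $s$;
- one in the block of the variable of $\ell$ in copy $s$;
- one in the anchor of $\pi_s(\ell)$.

No port is used twice. This is possible because an anchor receives at most $bS\le d$ connectors.

The resulting graph $G$ has maximum degree three and $3MS$ connectors. Set $k=2MS$. There are $SN(b^2+4b)\le\varepsilon Nd$ nodes outside the anchors, and so
$$(1-\varepsilon)n\le 2Ndt\le n,\qquad k=\tfrac23bSN\le\varepsilon Nd. \tag{2}$$

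**Lemma 2.** *If the formula is satisfiable, then $k$ nodes can be deleted so that every component has at most $bSn/k$ nodes.*

*Proof.* Fix a satisfying assignment and choose one true literal in each clause. In every copy, keep the connector of that literal and delete the other two. This takes $k$ deletions.

Each clause block retains one connector. All connectors retained at a variable block of copy $s$ belong to the same literal $\ell$, so they all lead to the anchor of $\pi_s(\ell)$. Hence a component is either a lone variable block, or one anchor together with at most $bS$ connectors and their small blocks. Its size is at most
$$dt+bS(1+b^2+9)\le 2dt\le n/N\le bSn/k. \qquad ∎$$

The next lemma is the main step. It shows that in the negative case a random pair of anchors stays connected with constant probability.

**Lemma 3.** *If no assignment satisfies more than $(7/8+\varepsilon)M$ clauses, then every $A$ with $|A|\le k$ has $f(A)\ge(1/36-7\varepsilon)n^2/2$.*

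*Proof.* Call a rail *intact* if it avoids $A$. Call a connector *intact* if it and its three rails avoid $A$. These node sets are disjoint for different connectors, so at least $MS$ connectors are intact.

The intact rails of a block lie in one component of $G-A$. Put two anchors in the same *class* if their intact rails lie in the same component. An anchor without intact rails forms a class of its own. Let $p_i$ be the fraction of anchors in class $i$, and let $q=\sum_i p_i^2$.

Say that rivals $\ell,\ell'$ *collide* in copy $s$ if the anchors of $\pi_s(\ell)$ and $\pi_s(\ell')$ are in the same class. This happens whenever intact connectors of $\ell$ and $\ell'$ meet the same variable block or clause block of that copy. Let $g_s$ count the variables whose two literals collide in copy $s$. Let $c_s$ count the colliding pairs within a clause, summed over all clauses. We claim that the number $I_s$ of intact connectors in copy $s$ satisfies
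$$I_s\le(7/8+\varepsilon)M+\tfrac b2\,g_s+c_s. \tag{3}$$

Set each variable according to the majority sign among its intact connectors in copy $s$, breaking ties arbitrarily. If a variable has an intact connector with a false literal, then it has intact connectors of both signs, so it is counted by $g_s$. It has at most $b/2$ intact connectors with a false literal. This accounts for the middle term of (3).

Next, suppose a clause has $j\ge1$ intact connectors with true literals. The clause is satisfied and contributes at least $\binom j2\ge j-1$ to $c_s$. At most $(7/8+\varepsilon)M$ clauses are satisfied, and (3) follows.

We now average over $s$. Let $P(\ell)$ be the distribution of the class of the anchor of a random $X$-neighbor of $\ell$, and put $e(\ell)=\|P(\ell)-p\|_2$. Applying (1) to the indicator of each class and summing gives $\mathbb E_\ell\, e(\ell)^2\le\varepsilon^2$. Hence $\sum_\ell e(\ell)\le2N\varepsilon$. By independence, rivals collide with probability
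$$\langle P(\ell),P(\ell')\rangle=q+\langle P(\ell)-p,P(\ell')\rangle+\langle p,P(\ell')-p\rangle\le q+e(\ell)+e(\ell').$$
A literal belongs to at most $2b$ pairs within clauses. Therefore
$$\mathbb E\,g_s\le Nq+2N\varepsilon,\qquad \mathbb E\,c_s\le3Mq+4bN\varepsilon.$$
Substitute these bounds in (3), and use $\mathbb E\,I_s\ge M$ and $bN=3M$. We obtain $1\le\frac78+\frac92q+16\varepsilon$, so
$$q\ge\tfrac1{36}-4\varepsilon.$$

It remains to count nodes. Let $a_i$ be the number of rails that meet $A$ in the anchors of class $i$, so that $\sum_i a_i\le k$. The other $2Ndp_i-a_i$ rails of the class lie in one component, and different classes give different components. By (2),
$$\sum_h\sigma_h^2\ \ge\ t^2\sum_i(2Ndp_i-a_i)^2\ \ge\ (2Ndt)^2\Big(q-\frac{k}{Nd}\Big)\ \ge\ \Big(\frac1{36}-6\varepsilon\Big)n^2.$$
Finally, $2f(A)\ge\sum_h\sigma_h^2-n$ and $n\ge1/\varepsilon$. ∎

The two lemmas give the main lower bound.

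**Theorem 1.** *For every $0<\varepsilon<1/36$ there is a constant $\kappa$ such that GAP-CNP$(\kappa,1/36-\varepsilon)$ is NP-hard on graphs of maximum degree three. For each fixed rational $a\in(0,1]$, this holds on instances with $k=\Theta(n^a)$ and $\mathrm{OPT}\ge k$.*

*Proof.* Apply the construction with $\varepsilon/10$ in place of $\varepsilon$, and take $t=d\lceil N^{1/a-1}\rceil$. The numbers $b,S,d$ depend only on $\varepsilon$. Hence the construction takes polynomial time, $k=\Theta(N)$ and $n=\Theta(N^{1/a})$. By taking disjoint copies of the formula, we may assume that $N$ is large enough for the two cases to be disjoint. Lemmas 1–3 give the gap with $\kappa=bS$. Any $k$ deletions leave at least $2Nd-k\ge k$ intact anchor rails, each containing an edge, so $\mathrm{OPT}\ge k$. ∎

For $a=1$, the components in the YES case have size bounded by a constant depending only on $\varepsilon$.

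**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. For every $0<\varepsilon<1/36$ there is a $c>0$ such that no polynomial-time algorithm for the CNP guarantees*
$$f(A)\le c\,k\cdot\mathrm{OPT}+\Big(\frac1{36}-\varepsilon\Big)\binom n2,$$
*even on graphs of maximum degree three with $\mathrm{OPT}\ge k$. In particular, for some absolute constant $c'>0$, none guarantees $f(A)\le c'k(\mathrm{OPT}+k)$ on these graphs.*

*Proof.* Use Theorem 1 with $\varepsilon/2$, and put $c=\varepsilon/(5\kappa)$. In the YES case $\mathrm{OPT}\le\kappa n^2/(2k)$, so $ck\cdot\mathrm{OPT}<\frac\varepsilon2\binom n2$. The algorithm would therefore separate the two cases. The last statement follows from $k^2\le n^2$. ∎

### 2.2. Instances with Optimum Zero

We next show that the term $k^2$ is necessary on its own. The reduction turns a graph without large independent sets into one in which every large set contains a large component.

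Let $F$ be a graph on a set $U$ of $N$ nodes, let $\tau\ge2$ be even, and let $X$ be a $\beta$-expander on $U$. Define a graph $G$ on $U^\tau$ by joining $x$ and $y$ when both of the following hold:

- $x_iy_i\in E(F)$ for at least $\tau-1$ indices $i$;
- for every $i$, the nodes $x_i$ and $y_i$ are at distance at most two in $F\cup X$.

For fixed $\tau$ and $\beta$, the construction is polynomial and preserves bounded degree. We write $\mu$ for density in a power of $U$. A *line* is obtained by fixing all coordinates but one. The majority sets in part (a) below are a known tool for graph powers [8].

**Lemma 4.**

*(a) If $F$ has an independent set of $\alpha N$ nodes, then $G$ has one of density $\Pr[\mathrm{Bin}(\tau,\alpha)>\tau/2]$.*

*(b) If every independent set of $F$ has at most $\beta N$ nodes, then for every $W\subseteq U^\tau$ of density $\gamma>4\tau\beta$, the graph $G[W]$ has a component of density at least $(\gamma-4\tau\beta)^\tau$.*

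*Proof.* (a) Take the points with at least $\tau/2+1$ coordinates in the independent set. Any two of them both lie in that set in at least two coordinates, so they are not adjacent.

(b) Call $x$ and $y$ *opposite* if $x_iy_i\in E(F)$ for all $i$. We first show that a set $Y_0$ with no opposite pair has density at most $\tau\beta$. For $i=1,\dots,\tau$, let $Y_i$ consist of the points of $Y_{i-1}$ that can be moved to another point of $Y_{i-1}$ by changing coordinate $i$ along an edge of $F$. The set $Y_{i-1}\setminus Y_i$ meets each line in direction $i$ in an independent set, so its density is at most $\beta$. From a point of $Y_\tau$ we could change coordinates $\tau,\dots,1$ in turn and reach an opposite point of $Y_0$. Thus $Y_\tau$ is empty, as required.

Let $W'$ be the set of points of $W$ that have an opposite point in $W$. Then $\mu(W')\ge\gamma-\tau\beta$. Suppose $x,x'\in W'$ differ only in coordinate $i$, with $x_ix_i'\in E(X)$. Any point of $W$ opposite to $x$ is adjacent in $G$ to both $x$ and $x'$. Hence $x$ and $x'$ lie in the same component of $G[W]$.

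On each line, group the points of $W'$ by component. No edge of $X$ joins different groups. By (1), any two sets of more than $\beta N$ nodes are joined by an edge of $X$. So if some group has more than $\beta N$ points, the others have at most $\beta N$ in total. If no group does, the line has at most $3\beta N$ points of $W'$, since otherwise the groups could be split into two collections with more than $\beta N$ points each.

Discarding at most $3\beta N$ points for each line therefore gives a set $W''\subseteq W'$, of density at least $\gamma-4\tau\beta$, whose points on any line belong to a single component.

Let $C_1,C_2,\dots$ be the intersections of the components with $W''$, and let $\mathrm{pr}_i$ forget coordinate $i$. For each $i$, the sets $\mathrm{pr}_iC_j$ are pairwise disjoint. The Loomis–Whitney inequality [18] states that $\mu(C)^{\tau-1}\le\prod_i\mu(\mathrm{pr}_iC)$. With the arithmetic–geometric mean inequality, it gives
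$$\sum_j\mu(C_j)^{1-1/\tau}\le\frac1\tau\sum_i\sum_j\mu(\mathrm{pr}_iC_j)\le1.$$
Consequently $\mu(W'')=\sum_j\mu(C_j)\le\max_j\mu(C_j)^{1/\tau}$. ∎

We use the following known results. For every small $\beta>0$, it is NP-hard to distinguish graphs with an independent set of at least $(1-1/\sqrt2-\beta)N$ nodes from graphs whose independent sets all have at most $\beta N$ nodes [14]. Under the Unique Games Conjecture, $1-1/\sqrt2$ can be replaced by $1/2$ [15]. The latter statement also holds, under randomized reductions, with the degree bounded in terms of $\beta$ [4].

**Theorem 2.** *Let $\rho=1.09$. There is a $\delta>0$ such that it is NP-hard to distinguish instances with $\mathrm{OPT}=0$ from instances in which every deletion of at most $\rho k$ nodes leaves a component of size at least $\delta n$.*

*Under the Unique Games Conjecture, this holds for every $1\le\rho<2$, with $\delta$ depending on $\rho$. Under randomized reductions it then also holds with the degree bounded in terms of $\rho$.*

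*Proof.* For the first statement take $\tau=2$, $\beta=10^{-4}$ and $k=\lfloor0.916n\rfloor$. In the positive case, Lemma 4(a) gives an independent set of density at least $0.29^2>0.084$, so $\mathrm{OPT}=0$. In the negative case, $1.09k$ deletions leave density at least $0.0015$. Lemma 4(b) then gives $\delta=0.0007^2$.

For the second statement choose $\varepsilon>0$ with $\rho(1/2+\varepsilon)\le1-\varepsilon$. Choose a large even $\tau$, and then a small $\beta\le\varepsilon/(8\tau)$, so that
$$\Pr[\mathrm{Bin}(\tau,1/2-\beta)>\tau/2]\ge1/2-\varepsilon.$$
Lemma 4 applies with $k=\lfloor(1/2+\varepsilon)n\rfloor$ and $\delta=(\varepsilon/2)^\tau$. ∎

Thus, unless $\mathrm P=\mathrm{NP}$, every polynomial-time algorithm leaves $\Omega(k^2)$ pairs on some arbitrarily large instances with $\mathrm{OPT}=0$. The range $\rho<2$ is best possible: when $\mathrm{OPT}=0$, deleting the at most $2k$ ends of a maximal matching leaves no pairs.

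A stronger conclusion for $\rho<2$ was known under a strengthened form of the conjecture that assumes expansion [5]. An unconditional proof of factor-two hardness for VERTEX COVER has recently been announced [21]; we do not rely on it.

## 3. ALGORITHM FOR DETECTING CRITICAL NODES

Like the heuristic of [3], our algorithm starts from a deletion set that may be too large and then restores nodes. The starting set comes from the following decomposition.

**Lemma 5** (Casel et al. [9, Theorem 7]). *For every integer $m\ge1$, one can partition $V$ in polynomial time into sets $H,C,R$ such that:*

1. *no edge joins $C$ to $R$, and every component of $G[C]$ has at most $m$ nodes;*
2. *$H\cup C$ contains $|H|$ disjoint connected sets of at least $m+1$ nodes each;*
3. *$R$ is a disjoint union of connected sets, each with between $m+1$ and $3m$ nodes.*

This is their theorem with unit weights and $\lambda=m+1$. Components of $G$ with at most $m$ nodes are set aside first and placed in $C$. We call the components of $G[C]$ *pieces*. The algorithm is given in Figure 1.

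```
procedure CrownCriticalNode(G, k)
1  for m = 1 to n do
2     (H, C, R) ← partition from Lemma 5
3     if |H| ≤ k then J ← ∅
4     else J ← subset of H from Lemma 6     /* nodes to restore */
5     A_m ← H \ J
6  end for
7  return a set A_m minimizing f(A_m)
end procedure CrownCriticalNode
```

FIGURE 1. Approximation algorithm for the CNP.

The difficulty is in line 4. Restoring a node reconnects every piece adjacent to it, and the pieces are shared among many nodes of $H$. We choose the nodes with a linear program. Below, $h$ ranges over $H$, and $(P,Q)$ ranges over ordered pairs of pieces, including $P=Q$.

$$
\begin{aligned}
\textbf{(CNP-R)}\quad\text{Minimize}\quad&\sum_{P,Q}|P|\,|Q|\,u_{PQ}\\
\text{s.t.}\quad&u_{PQ}+v_P+v_Q+v_h\ge1\quad\text{whenever $h$ is adjacent to both $P$ and $Q$},\\
&\sum_hv_h+\sum_Qv_Q\le k,\\
&u,v\ge0.
\end{aligned}
$$

**Lemma 6.** *If $|H|>k$, one can find in polynomial time a set $J\subseteq H$ with $|J|=|H|-k$ such that the pieces adjacent to $J$ contain at most $2m|H|+\sqrt{2|H|\cdot\mathrm{OPT}}$ nodes in total.*

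*Proof.* We first show that CNP-R has value at most $2\,\mathrm{OPT}$. Let $A^*$ be optimal for the CNP. Set $v_h=1$ if $h\in A^*$, and $v_Q=1$ if $Q$ meets $A^*$. Set $u_{PQ}=1$ if $P$ and $Q$ avoid $A^*$ and have a common neighbor in $H\setminus A^*$. Set all other variables to zero. This solution is feasible. A component of $G-A^*$ of size $\sigma$ that meets $H$ contains at most $\sigma-1$ nodes of $C$. It therefore contributes at most $(\sigma-1)^2\le2\binom\sigma2$ to the objective, and the other components contribute nothing.

Now let $(u,v)$ be optimal for CNP-R. Let $\mathcal Z$ consist of the $2|H|$ pieces with the largest values $v_Q$, or of all pieces if there are fewer. These pieces contain at most $2m|H|$ nodes. Let $\theta$ be the largest $v_Q$ outside $\mathcal Z$, or zero if there is none. Then $\sum_Qv_Q\ge2\theta|H|$. Put
$$y_h=\max\{0,\,1-v_h-2\theta\}.$$
The budget constraint gives $\sum_hy_h\ge|H|-k$. Scale $y$ down so that equality holds. The first constraint gives
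$$y_h\le u_{PQ}\quad\text{whenever }P,Q\notin\mathcal Z\text{ are both adjacent to }h. \tag{4}$$

Write $d_Q(y)$ for the sum of $y_h$ over the nodes $h$ adjacent to $Q$, and define
$$\varphi(y)=\sum_{Q\notin\mathcal Z}|Q|\min\{1,d_Q(y)\}.$$
Let $a_{hQ}=y_h/\max\{1,d_Q(y)\}$ if $h$ is adjacent to $Q$, and $a_{hQ}=0$ otherwise. Then $a_{hQ}\le y_h$ and $\sum_ha_{hQ}=\min\{1,d_Q(y)\}\le1$. By the Cauchy–Schwarz inequality and (4),
$$
\begin{aligned}
\varphi(y)^2=\Big(\sum_h\sum_{Q\notin\mathcal Z}|Q|\,a_{hQ}\Big)^2
&\le|H|\sum_{P,Q\notin\mathcal Z}|P|\,|Q|\sum_ha_{hP}a_{hQ}\\
&\le|H|\sum_{P,Q\notin\mathcal Z}|P|\,|Q|\,u_{PQ}\ \le\ 2|H|\cdot\mathrm{OPT}.
\end{aligned}
$$

We finish by pipage rounding [2]. The coordinates of $y$ have an integer sum, so if one is fractional then at least two are. Move along the line that raises one of two fractional coordinates and lowers the other at the same rate. Since $\varphi$ is concave, one of the two points where this line leaves $[0,1]^H$ has no larger value of $\varphi$, and it has fewer fractional coordinates.

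After at most $|H|$ moves we reach the indicator of a set $J$ of size $|H|-k$. At that point $\varphi$ is exactly the total size of the pieces outside $\mathcal Z$ that are adjacent to $J$. ∎

**Theorem 3.** *On every graph, `CrownCriticalNode` runs in polynomial time and returns a set $A$ with $|A|\le k$ and*
$$f(A)\le63\,k\max\{\mathrm{OPT},k\}.$$

*Proof.* The running time and the bound on $|A|$ follow from Lemmas 5 and 6. Let $A^*$ be optimal, let $B=\max\{\mathrm{OPT},k\}$, and consider the iteration with $m=\lfloor\sqrt{2B/k}\rfloor$. This value lies between $1$ and $n$, and
$$m^2k\le2B<(m+1)^2k.$$

Suppose that $R$ consists of $r$ connected sets as in Lemma 5, and put $p=|H|+r$. Then $G$ has $p$ disjoint connected sets of at least $m+1$ nodes each. At least $p-k$ of them avoid $A^*$, so
$$p\le k+\frac{2B}{m(m+1)}.$$
It follows that $p\le3k$ and that $mp\le mk+2B/(m+1)\le2\sqrt{2kB}$.

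Let $W$ be the union of $R$, $J$, and the pieces adjacent to $J$. By Lemma 6, or trivially if $J$ is empty,
$$|W|\le3mr+|H|+2m|H|+\sqrt{2|H|B}\le3mp+\sqrt{6kB}<11\sqrt{kB}.$$

Every component of $G-A_m$ is either contained in $W$ or is a piece. The pieces that avoid $A^*$ contain at most $\mathrm{OPT}$ connected pairs in total. There are at most $k$ other pieces, and they contain at most $km^2/2\le B$ pairs. Therefore
$$f(A_m)\le\tfrac{121}{2}kB+2B\le63kB. \qquad ∎$$

## 4. COMPARISON WITH THE GREEDY HEURISTIC

The heuristic of [3] extends a starting node to a maximal independent set by scanning the nodes in order. It then restores a cheapest missing node until only $k$ are missing, and applies swaps that strictly improve the objective. This is repeated for every starting node. The following example shows that it has no guarantee like that of Theorem 3.

**Proposition 1.** *For every $N\ge3$ there is a planar graph with $4N+2$ nodes and a scanning order such that, for $k=2$, we have $\mathrm{OPT}\le6N$ but the heuristic leaves $\binom{4N-6}{2}$ pairs.*

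*Proof.* Take $K_{2,N}$, with two hubs and $N$ middle nodes, and attach three leaves to each middle node. Deleting the hubs leaves $6N$ pairs. Scan the leaves first, then the hubs, then the middle nodes.

If the start is a leaf or a hub, the independent set consists of all leaves and both hubs. If the start is a middle node $w$, it consists of $w$ and the leaves of the other middle nodes. In that case restoring the five neighbors of $w$ costs $1,2,\dots,5$ pairs in turn, while any other middle node costs at least $6$. So these five nodes are restored first.

In every run, then, the two nodes left deleted are middle nodes. This leaves one component of size $4N-6$ and six isolated nodes. Swapping in another middle node changes nothing. Swapping in a hub or a leaf leaves a component of size at least $4N-3$. No swap is accepted. ∎

On these graphs, Theorem 3 guarantees $O(N)$ pairs.

## 5. CONCLUSION

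Assuming $\mathrm P\ne\mathrm{NP}$, the best polynomial-time guarantee for the CNP is $\Theta(k(\mathrm{OPT}+k))$. On instances with $\mathrm{OPT}\ge k$ the best approximation ratio is therefore $\Theta(k)$, and restricting the degree to three does not change its order. The constants in our upper and lower bounds are far apart, and we do not claim that $1/36$ or $63$ is best possible.

Theorems 1 and 2 cannot be merged at very small degree unless $\mathrm P=\mathrm{NP}$. Every graph of maximum degree five has a two-coloring whose monochromatic components have size bounded by an absolute constant [13]. Take a half-integral optimum of the vertex cover relaxation [20]. If its value exceeds $k$, then $\mathrm{OPT}>0$. Otherwise, delete the nodes of value one and the smaller color class among the nodes of value one half. This shows that $\mathrm{OPT}=O(n)$. It remains open to find the smallest degree at which an optimum of zero is hard to tell from an optimum of order $n^2$.
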